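# How the limit of the projected gradient method depends on the stepsizes for pseudo-convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a pseudo-convex function on $\mathbb R^n$ that attains its minimum over a closed convex set, the projected gradient method with Armijo search along the feasible direction converges to a minimizer. We ask which one. As the upper bound $\tilde\beta$ on the stepsizes tends to zero, the limit approaches the image of the starting point under a nonexpansive retraction onto the solution set, with error $O(\tilde\beta^{1/2})$. If the gradient is Lipschitz continuous, this error and the distance from every iterate to the orbit of the projected gradient flow are $O(\tilde\beta^{3/4})$, with a constant independent of the dimension. The exponent $3/4$ is optimal among dimension-free bounds, even without constraints and with constant stepsizes. It improves to $1$ if the function is convex or if the constant may depend on the dimension.

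**Keywords:** Pseudo-convex optimization, Armijo search, Projected gradient method, Gradient flow.

**Mathematics Subject Classification (2020):** 90C26, 65K05, 65L70.

## 1 Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in C. \tag{1}$$

Throughout, $C\subset\mathbb R^n$ is closed and convex, the solution set $S^*$ is nonempty, and $f^*$ is the optimal value. The function $f$ is pseudo-convex on all of $\mathbb R^n$: it is of class $\mathcal C^1$, and $f(z)<f(x)$ implies $\langle\nabla f(x),z-x\rangle<0$.

Bello Cruz and Lucambio Pérez [1] proved that, in this setting, the projected gradient method with Armijo search along the feasible direction converges to some $\bar x\in S^*$. Earlier theorems of this kind are due to Kiwiel and Murty [9] for unconstrained problems, to Wang and Xiu [17] for searches along the projection arc, and to Iusem [7] for convex $f$.

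The method of [1] accepts any sequence of stepsizes in an interval $[\hat\beta,\tilde\beta]$. When $S^*$ has more than one point, different choices may lead from the same starting point to different solutions. We determine how large this effect can be.

### 1.1 The limit of the projected gradient method

Some of the results require the hypothesis

$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|\quad\text{for all }x,z\in\mathbb R^n, \tag{L}$$

with $L>0$. When it holds, we put

$$h=L\tilde\beta,\qquad R=\operatorname{dist}(x^0,S^*)+\|\nabla f(x^0)\|/L .$$

For a fixed Armijo parameter we prove the following.

a) There is a nonexpansive retraction $Q:C\to S^*$, determined by $f$ and $C$, such that $\|\bar x-Q(x^0)\|^2=O\big(\tilde\beta(f(x^0)-f^*)\big)$.

b) Under (L), $\|\bar x-Q(x^0)\|=O(h^{3/4}R)$, uniformly in $n$. The same bound holds for the distance from each iterate to the orbit of the projected gradient flow issuing from $x^0$.

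c) Under (L), the bound improves to $O(hR)$ if $f$ is convex, or if the constant is allowed to depend on $n$.

d) For every small $h$, the bounds in (a) and (b) are attained up to constant factors by an unconstrained problem satisfying (L), in dimension at most $1/h$, with constant stepsizes.

The main results are (b) and (d). Let us compare them with earlier work.

The usual error bound for Euler's method grows exponentially with time, so it says nothing about the limit. For convex functions, Rulla [16] and Nochetto, Savaré and Verdi [14] obtained first-order bounds, uniform in time, for the implicit scheme. Our Lemma 3 and the convex case of (c) adapt their technique. Orvieto and Lucchi [15] obtained long-time comparisons for gradient descent from contraction or hyperbolicity. A pseudo-convex function need not have any of these properties, and (d) shows that the dimension-free first-order bound is false for this class.

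Convergence of quasi-convex gradient flows is studied in [5]. Their orbits are related to Moreau's sweeping process [13]; see [4, 11]. Two solutions of a sweeping process never move apart, and Moreau's catching-up scheme has an error bound of order $1/2$. Statement (a) is a counterpart of these facts for the Armijo method. The dimension-dependent part of (c) uses the cone argument for the length of self-contracted curves [3, 12], whose applications to gradient methods are discussed in [6]. We know of no earlier bound of type (b), or example of type (d).

The upper bounds rest on one observation: the key inequality of [1], which controls the distance to a point of a lower level set, also controls the distance to an entire orbit. We compare the iterates with the orbit as a set, not with the flow at equal times.

## 2 Preliminary materials

Pseudo-convex functions are quasi-convex, and therefore

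$$f(z)\le f(x)\quad\Longrightarrow\quad\langle\nabla f(x),x-z\rangle\ge0. \tag{2}$$

In this section we assume (L). The first lemma inscribes a ball in a level set, a standard device for quasi-convex subgradient methods [8].

**Lemma 1.** *Let $L=1$ and $0<a\le f(x)-f(z)$. Then*
$$\langle\nabla f(x),x-z\rangle\ge\frac{a\,\|\nabla f(x)\|}{\|\nabla f(z)\|+\sqrt a}.$$

*Proof.* The number $r=a/(\|\nabla f(z)\|+\sqrt a)$ satisfies $r\|\nabla f(z)\|+r^2/2\le a$. Thus $f\le f(x)$ on the ball with center $z$ and radius $r$. Apply (2) to the points of this ball. □

Let $N_C$ denote the normal cone. From each point of $C$ there issues a unique locally Lipschitz curve $y:[0,\infty)\to C$ with
$$-\dot y\in\nabla f(y)+N_C(y)\quad\text{a.e.}$$
This is the existence theorem for Lipschitz perturbations of maximal monotone operators [2]. We call $y$ a trajectory. The normal vector $-\dot y-\nabla f(y)$ is orthogonal to $\dot y$ a.e., so $f(y(t))$ is nonincreasing. Moreover,

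$$\frac12\frac{d}{dt}\|y-z\|^2\le-\langle\nabla f(y),y-z\rangle\qquad(z\in C). \tag{3}$$

Take $z\in S^*$. By (2) and (3), $y$ is bounded and has a cluster point $\bar y$ with $\langle\nabla f(\bar y),\bar y-z\rangle=0$. Pseudo-convexity gives $\bar y\in S^*$. Using (3) with $z=\bar y$, we conclude that $y(t)\to\bar y=:y(\infty)$. The compact set $y([0,\infty])$ is the *orbit* of $y(0)$.

**Lemma 2.** *Let $\Gamma=y([0,\infty])$ be an orbit and $D=\operatorname{dist}(\cdot,\Gamma)$.*

*i) Each $x\in C$ has a nearest point $z\in\Gamma$ with $f(z)\le f(x)$.*

*ii) $D$ is nonincreasing along every trajectory.*

*iii) $D(x)=\|x-y(\infty)\|$ for $x\in S^*$.*

*Proof.* By (2) and (3), $\|y(t)-x\|$ does not increase as long as $f(y(t))\ge f(x)$. This gives (iii). It also gives (i): if a nearest point lies above the level $f(x)$, follow $y$ from there until that level is reached, possibly at $t=\infty$.

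For (ii), let $w$ be a trajectory, fix $t$, and take $z$ as in (i) for $x=w(t)$. Then $D(w(s))^2\le\|w(s)-z\|^2$, with equality at $s=t$. By (2) and (3), the locally Lipschitz function $D(w(\cdot))^2$ has nonpositive derivative at almost every $t$. □

## 3 Statement of Algorithm A

We keep the name and notation of [1]. Fix $\delta\in(0,1)$, numbers $0<\hat\beta\le\tilde\beta$, and stepsizes $\beta_k\in[\hat\beta,\tilde\beta]$.

**Algorithm A**

**Initialization:** Choose $x^0\in C$.

**Iterative step:** Put $z^k=x^k-\beta_k\nabla f(x^k)$ and
$$x^{k+1}=x^k+\alpha_k\big(P_C(z^k)-x^k\big),$$
where $P_C$ is the orthogonal projection and $\alpha_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which
$$f(x^k)-f(x^{k+1})\ge\delta\alpha_k\langle\nabla f(x^k),x^k-P_C(z^k)\rangle .$$

If some $x^k$ solves (1), the sequence is constant from then on. We use the following facts from [1, Lemma 2 and Corollary 2].

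**Proposition 1.** *The sequence $\{x^k\}$ is well defined, lies in $C$ and converges to some $\bar x\in S^*$, and $\{f(x^k)\}$ is nonincreasing. With $m=2\tilde\beta/\delta$, every $z\in C$ satisfies*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+m\big(f(x^k)-f(x^{k+1})\big)-2\alpha_k\beta_k\langle\nabla f(x^k),x^k-z\rangle. \tag{4}$$

## 4 Convergence analysis

The first result does not need (L).

**Theorem 1.** *Let $\{x^k\}$ and $\{y^k\}$ be generated by Algorithm A, possibly with different parameters. Let $m,m'$ be their constants in (4), and $\bar x,\bar y$ their limits. Then*

$$\|\bar x-\bar y\|^2\le\|x^0-y^0\|^2+m\big(f(x^0)-f^*\big)+m'\big(f(y^0)-f^*\big). \tag{5}$$

*Consequently, there is a nonexpansive map $Q:C\to S^*$, equal to the identity on $S^*$, such that every sequence generated by Algorithm A satisfies*
$$\|\bar x-Q(x^0)\|^2\le m\big(f(x^0)-f^*\big).$$

*Proof.* Define $V(i,j)=\|x^i-y^j\|^2+mf(x^i)+m'f(y^j)$. Starting from $(0,0)$, increase $i$ by one if $f(x^i)\ge f(y^j)$, and increase $j$ by one otherwise. By (2) and (4), $V$ never increases. If one index eventually stops, the corresponding iterate has value $f^*$, so it is the limit of its sequence. Hence $(x^i,y^j)\to(\bar x,\bar y)$ in all cases, and (5) follows.

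Fix a starting point and let $m\to0$. By (5), the limits form a Cauchy family. Define $Q(x^0)\in S^*$ as its limit. The remaining inequalities follow by letting $m'$, or both $m$ and $m'$, tend to zero in (5). □

Quasi-convexity alone would not suffice. For $f(x)=x^3$ on $[-1,1]$, the limit is $0$ when $x^0=0$ and $-1$ when $x^0<0$.

For the rest of this section we assume (L) and $x^0\notin S^*$. Let $\Gamma=y([0,\infty])$ be the orbit of $x^0$, let $D=\operatorname{dist}(\cdot,\Gamma)$, and put
$$\mathcal E=\sup_k D(x^k).$$

**Proposition 2.** *For all $k$,*
$$D(x^{k+1})^2\le D(x^k)^2+m\big(f(x^k)-f(x^{k+1})\big). \tag{6}$$
*Furthermore, $Q(x^0)=y(\infty)$ and*
$$\|\bar x-Q(x^0)\|\le\mathcal E\le R\sqrt{h/\delta}. \tag{7}$$

*Proof.* For (6), use (2) and (4) with the point $z$ given by Lemma 2(i) for $x^k$. By (L), $f(x^0)-f^*\le LR^2/2$, so summing (6) gives the bound on $\mathcal E$. Lemma 2(iii) gives $\|\bar x-y(\infty)\|\le\mathcal E$. Letting $\tilde\beta\to0$ identifies $y(\infty)$ with $Q(x^0)$. □

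In the next three lemmas we suppose $h\le1-\delta$. After rescaling $x$ and $f$, we may take $L=R=1$, so that $\beta_k\le h$. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\delta$. Put
$$g^k=\nabla f(x^k),\qquad v^k=\frac{x^k-P_C(z^k)}{\beta_k},\qquad s_k=\operatorname{dist}\big(0,g^k+N_C(x^k)\big).$$

The projection inequality gives $\|v^k\|^2\le\langle g^k,v^k\rangle$. By (L),
$$f(x^k)-f(P_C(z^k))\ge(1-h/2)\beta_k\langle g^k,v^k\rangle.$$
Thus $\alpha_k=1$ and $v^k-g^k\in N_C(x^{k+1})$. Also, $\langle g^k,x^k-z\rangle\le s_k\|x^k-z\|$ for $z\in C$. These facts yield

$$f(x^k)-f(x^{k+1})\ge\tfrac12\beta_k\|v^k\|^2,\qquad\|v^k\|\le s_k\le\|g^k\|,\qquad s_{k+1}\le(1+\beta_k)\|v^k\|, \tag{8}$$

$$f(x^k)-f(z)\le s_k\|x^k-z\|+\tfrac12\|x^k-z\|^2\qquad(z\in C). \tag{9}$$

Summing (4), first with $z$ the solution nearest to $x^0$ and then with $z=x^j$, we get

$$\|x^k-x^0\|\lesssim1,\qquad\|g^k\|\lesssim1,\qquad\sum_{k<j}\beta_k\langle g^k,x^k-x^j\rangle\lesssim1. \tag{10}$$

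All terms of the last sum are nonnegative, by (2).

Divide the indices into consecutive *blocks* $k_p\le k<k_{p+1}$, with $k_0=0$, so that the sum of the $\beta_k$ over each block lies in $[1,2]$. Write $u^p=x^{k_p}$ and $\rho_p=s_{k_p}$. By (8) and (9), for $k$ in block $p$,

$$\rho_{p+1}\lesssim\|v^k\|\lesssim\rho_p,\qquad\rho_{p+1}^2\lesssim f(u^p)-f(u^{p+1})\lesssim\rho_p^2. \tag{11}$$

**Lemma 3.** *For every $\varepsilon\ge0$,*
$$\mathcal E\lesssim h\sum_{\rho_p>\varepsilon}\rho_p+\Big(h\sum_{\rho_p\le\varepsilon}\rho_p^2\Big)^{1/2}.$$

*Proof.* Let $t_k=\sum_{i<k}\beta_i$, and let $x(t)$ be the piecewise linear curve with $x(t_k)=x^k$. Let $w$ be the trajectory with $w(t_{k_p})=u^p$. On $(t_k,t_{k+1})$ we have $\dot x=-v^k$ and $x-x^{k+1}=(t_{k+1}-t)v^k$. The normal cone inequalities at $w$ and at $x^{k+1}$ give

$$\frac12\frac d{dt}\|x-w\|^2\le\langle\nabla f(w)-g^k,x-w\rangle+h\pi_k, \tag{12}$$

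where $\pi_k=\langle g^k,v^k\rangle-\|v^k\|^2\ge0$. Since $\langle g^k,v^k\rangle\le s_k\|v^k\|$, (8) implies

$$2\pi_k\le s_k^2-\|v^k\|^2\le s_k^2-s_{k+1}^2+3\beta_k\|v^k\|^2. \tag{13}$$

So the integral of the last term of (12) over block $p$ is $O(h^2\rho_p^2)$. The inner product in (12) is at most $\frac32\|x-w\|^2+\frac12h^2\|v^k\|^2$. Gronwall's inequality gives $\|x-w\|\lesssim h\rho_p$ throughout the block.

Lemma 2(ii), (6) and (11) now provide two estimates for $k_p\le k\le k_{p+1}$:
$$D(x^k)\le D(u^p)+O(h\rho_p),\qquad D(x^k)^2\le D(u^p)^2+O(h\rho_p^2).$$
Use the first when $\rho_p>\varepsilon$ and the second otherwise. The lemma follows by induction, because $\sqrt{(a+\sqrt b)^2+c}\le a+\sqrt{b+c}$ for $a,b,c\ge0$. □

**Lemma 4.** *For every $\varepsilon>0$, the number of indices $p$ with $\rho_p>\varepsilon$ is $O(\varepsilon^{-4/3})$.*

*Proof.* Since $\rho_p\lesssim1$, it suffices to show that $N^{3/2}\varepsilon^2\lesssim1$ whenever there are $5N$ blocks with $\rho_{p+1}>\varepsilon$, where $N\ge1$. Arrange these blocks, in order, into five groups of $N$. Let $G_i$ be the least value of $\|g^k\|$ in group $i$. By (8), (10) and (11), $\varepsilon\lesssim G_i\lesssim1$, and $f$ decreases over each group by at least some $a\asymp N\varepsilon^2$.

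For $i\in\{1,3\}$, choose $j$ in group $i+2$ with $\|g^j\|=G_{i+2}$. Apply Lemma 1 to $x^k$ and $x^j$ for each $k$ in group $i$. Then (10) gives $NG_i\,a\lesssim G_{i+2}+\sqrt a$. Hence, for some $K=K(\delta)$,
$$N^2\varepsilon^2G_i\le K\big(G_{i+2}+\sqrt N\,G_i\big).$$
If $N^{3/2}\varepsilon^2\le2K$, we are done. Otherwise $G_{i+2}\ge\sqrt N\,G_i$ for $i=1,3$. Then $1\gtrsim G_5\ge NG_1\gtrsim N\varepsilon$, which again gives $N^{3/2}\varepsilon^2\lesssim1$. □

**Lemma 5.** *There is $c=c(\delta)>0$ such that, if $h\le c/n$, then $\sum_p\rho_p$ is bounded by a constant depending only on $n$ and $\delta$.*

*Proof.* Call $p$ *good* if $\rho_{p+1}\ge\rho_p/2>0$. By (11), $\sum_p\rho_p\lesssim1+\sum_{p\text{ good}}\rho_p$.

Let $p$ be good and $q>p$. By (9) and (11),
$$\rho_p^2\lesssim f(u^p)-f(u^q)\le\rho_p\|u^q-u^p\|+\tfrac12\|u^q-u^p\|^2.$$
Thus $\rho_p\lesssim\|u^q-u^p\|$ and $f(u^p)-f(u^q)\lesssim\|u^q-u^p\|^2$. For $r>q$ we also have $f(u^p)-f(u^q)\le f(u^p)-f(u^r)\lesssim\|u^r-u^p\|^2$. Summing (4) over $k_p\le k<k_q$ with $z=u^r$, we obtain
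$$2\langle u^q-u^p,u^r-u^p\rangle\ge-m\big(f(u^p)-f(u^q)\big)\ge-O(h)\|u^q-u^p\|\,\|u^r-u^p\|.$$

Consider the unit vectors pointing from $u^p$ to the points $u^q$, $q>p$. By Carathéodory's theorem, every point of their convex hull has squared norm at least $1/(n+1)-O(h)$. For small $c$ this is at least $\eta^2$, where $\eta=(2n+2)^{-1/2}$. Fix a finite $\eta/2$-net of the unit sphere. By separation, it contains a vector $\xi_p$ with
$$\langle\xi_p,u^q-u^p\rangle\ge\tfrac\eta2\|u^q-u^p\|\gtrsim\eta\rho_p\quad\text{for all }q>p.$$
Over the good indices that share the same $\xi_p$, these inequalities telescope. By (10), each vector of the net contributes $O(1/\eta)$ to the sum. □

We now return to the original scaling and allow any $h>0$.

**Theorem 2.** *Assume (L). Then $\|\bar x-Q(x^0)\|\le\mathcal E$, and there are constants $K(\delta)$ and $K(n,\delta)$ such that:*

*i) $\mathcal E\le K(\delta)\,h^{3/4}R$;*

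*ii) $\mathcal E\le K(n,\delta)\,hR$;*

*iii) $\mathcal E\le K(\delta)\,hR$ if $f$ is convex.*

*Proof.* Inequality (7) covers $h>1-\delta$, and also $h>c/n$ in (ii). In the remaining cases normalize as above.

(i) Summing over dyadic ranges of $\rho_p$, Lemma 4 gives
$$\sum_{\rho_p>\varepsilon}\rho_p\lesssim\varepsilon^{-1/3},\qquad\sum_{\rho_p\le\varepsilon}\rho_p^2\lesssim\varepsilon^{2/3}.$$
By Lemma 3, $\mathcal E\lesssim h\varepsilon^{-1/3}+h^{1/2}\varepsilon^{1/3}$. Take $\varepsilon=h^{3/4}$.

(ii) Combine Lemma 5 with Lemma 3 for $\varepsilon=0$.

(iii) Use (12) with $w=y$ on the whole half-line. Cocoercivity of $\nabla f$ bounds the inner product there by $\frac14\|x-x^k\|^2\le\frac14h^2\|v^k\|^2$. Integrating and using (8) and (13), we get $\|x(t)-y(t)\|^2\lesssim h^2\big(s_0^2+\sum_k\beta_k\|v^k\|^2\big)\lesssim h^2$. □

## 5 Sharpness of the exponent

We construct an orbit of length about $T$ whose endpoints are only $O(T^{3/4})$ apart. Near it the level surfaces are flat, so the flow does not damp transversal errors. The orbit bends periodically in such a way that the errors of the discrete method add up.

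In this section $T\ge2$ is an integer, and all implied constants are absolute. Second derivatives are measured in operator norm. We write $\mu(A)=\min\{|A|,\sqrt{|A|}\}$.

Let $n=T+4$. Choose unit vectors $E_0,\dots,E_{T+2}\in\mathbb R^n$ with
$$\langle E_i,E_j\rangle=(1+|i-j|)^{-1/2},$$
and a unit vector $\xi$ orthogonal to all of them. This is possible because the prescribed matrix is a mixture of the positive semidefinite matrices $(\exp(-s|i-j|))_{i,j}$, $s>0$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,\frac12]$ and to $1$ near $1$. For $t\in[j,j+1]$, let $E(t)$ be the normalization of $(1-\chi(t-j))E_j+\chi(t-j)E_{j+1}$. Fix also a smooth, nonzero, 1-periodic function $\theta$ whose support in $[0,1]$ lies in $(0,\frac12)$, with $|\theta'|\le\frac12$ and $\int_0^1\sin\theta=0$. Note that $|\theta|\le\frac18$. For $t<0$, set $E(t)=E_0$ and redefine $\theta(t)=0$.

On $(-\infty,T+2]$ define
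$$e=\cos\theta\,E+\sin\theta\,\xi,\qquad b=-\sin\theta\,E+\cos\theta\,\xi,\qquad a=1+\theta',$$
$$\gamma(t)=\int_0^ta(s)e(s)\,ds,\qquad\ell(x,t)=\langle e(t),\gamma(t)-x\rangle .$$
Since $E'=0$ wherever $\theta\ne0$, we have $b'=-\theta'e$.

**Lemma 6.** *We have $\|\gamma(T)\|\lesssim T^{3/4}$. There are absolute constants $0<\kappa\le1\le K$ such that, for $s\in[0,T]$ and $t\le T+2$:*

*i) $\langle e(t),\gamma(s)-\gamma(t)\rangle$ is at least $\kappa\mu(s-t)$ if $s\ge t$, and at least $-K\mu(s-t)$ if $s<t$;*

*ii) $\|e^{(i)}(t)\|\le K$ and $|\langle e^{(i)}(t),\gamma(s)-\gamma(t)\rangle|\le K\mu(s-t)$ for the derivatives of order $i=1,2$.*

*Proof.* The function $a\sin\theta$ has mean zero over a period. Hence, for $s,t\ge0$,
$$\langle E(t),E(s)\rangle\asymp(1+|s-t|)^{-1/2},\qquad|\langle\xi,\gamma(s)-\gamma(t)\rangle|\le\tfrac3{16}\min\{|s-t|,1\}.$$
On $[j,j+1]$, the vectors $e,e',e''$ are combinations of $E_j,E_{j+1},\xi$ with bounded coefficients. Integration gives $\|\gamma(T)\|^2\lesssim T^{3/2}$ and, for $t\ge0$, both (ii) and the second part of (i).

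For $0\le t\le s$, the component $\cos\theta(t)E(t)$ of $e(t)$ contributes $\gtrsim\mu(s-t)$ to the inner product in (i). If $\theta(t)\ne0$, then $\langle E(t),E(\cdot)\rangle\ge2^{-1/2}$ on $[t,t+1]$, so this contribution is at least $\frac13\min\{s-t,1\}$. The component along $\xi$ contributes at most $\frac3{128}\min\{s-t,1\}$ in absolute value. This proves (i) for $t\ge0$.

For $t<0$ we have $e'(t)=e''(t)=0$, and the inner product in (i) equals $|t|+\langle E_0,\gamma(s)\rangle\gtrsim\mu(s-t)$. □

The next lemma provides a smooth nested family of convex sets around $\gamma$. We shall then cut these sets with the half-spaces $\{\ell(\cdot,t)\le0\}$.

**Lemma 7.** *There are an absolute constant $r>0$ and a $\mathcal C^1$ function $H:\mathbb R^n\times\mathbb R\to\mathbb R$ with the following properties.*

*i) $H$ is convex and 1-Lipschitz in $x$, $H_t>0$, and $H(x,\cdot)$ maps onto $\mathbb R$. The gradient of $H$ is bounded and Lipschitz, with absolute constants.*

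*ii) The solution $t$ of $H(x,t)=0$ is at most $T+1$. As a function of $x$, it has an $O(1)$-Lipschitz gradient.*

*iii) $H(\gamma(t),t)\le-r/2$ for $t\in[0,T]$.*

*iv) If $H(x,t)\le0$ and $\ell(x,t)\ge-r$, then at $(x,t)$ we have $H_t\gtrsim1$, $\frac14\le\ell_t\le2$ and $|\ell_{tt}|\lesssim1$.*

*Proof.* **Step 1: a family of smooth functions.** Put $\sigma=\kappa/(40K)$ and
$$\psi(A)=\begin{cases}\sigma\sqrt A,&A\ge0,\\-2K\sqrt{-A},&A<0.\end{cases}$$
Fix a smooth $W$ with $W'>0$ and $W(A)=\psi(A)-\sigma|A|^{1/4}$ for $|A|\ge1$. For $q>0$ let $\omega(q,A)=q^2W(A/q^4)$. When $|A|\ge q^4$, this equals $\psi(A)-\sigma q|A|^{1/4}$. From this formula, and from scaling when $|A|\le q^4$, we get
$$\omega_A\asymp(q^4+|A|)^{-1/2},\qquad|\omega_{AA}|\lesssim q^{-6},\qquad|\omega_{Aq}|\lesssim q^{-3},\qquad|\omega_{qq}|\lesssim1,$$
$$\omega_q=-\sigma|A|^{1/4}+O(q),\qquad\omega\le\psi(A)+O(q^2).$$

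For a probability measure $\lambda$ on $[0,T]$, let $\mathbb E$ denote integration in $s$ with respect to $\lambda$, and put $\gamma_\lambda=\mathbb E\gamma(s)$. Define
$$G(x,t,q)=\sqrt{q^4+\|x-\gamma_\lambda\|^2}-\mathbb E\,\omega(q,s-t)-Bq^2.$$
Choose the absolute constant $B\ge2+|W(0)|$ so large that
$$G_{qq}\le-1,\qquad G_q\le\sigma\,\mathbb E|s-t|^{1/4}-q.$$
Then fix $r\in(0,\sigma]$ so small that $\omega(\sqrt r,A)+Br\le\psi(A)+\sigma$ for all $A$. Set
$$H_\lambda(x,t)=\max_{q\ge\sqrt r}G(x,t,q).$$
This function is jointly convex in $(x,\lambda)$ and weakly lower semicontinuous in $\lambda$. Taking $q=\sqrt r$ shows that

$$H_\lambda(x,t)\ge\|x-\gamma_\lambda\|-\mathbb E\psi(s-t)-\sigma. \tag{14}$$

Let $q=q(x,t)$ be the unique maximizer. There $G_q\le0$, with equality unless $q=\sqrt r$. Therefore

$$\mathbb E|s-t|^{1/4}\lesssim q\le\max\{\sqrt r,\ \sigma\mathbb E|s-t|^{1/4}\}. \tag{15}$$

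By Markov's inequality, half of the mass of $\lambda$ satisfies $|s-t|\lesssim q^4$. Hence $G_t\asymp q^{-2}$ at the maximizer.

We have $\|G_{xx}\|\le q^{-2}$, $\|G_{xq}\|\le2/q$ and $|G_{tq}|\lesssim q^{-3}$. By strong concavity, the maximizer is locally Lipschitz, with $\|q_x\|\lesssim q^{-1}$ and $|q_t|\lesssim q^{-3}$ a.e. Thus $\nabla H_\lambda=(G_x,G_t)$ is locally Lipschitz, and a.e.
$$\|\partial_xH_\lambda\|\le1,\qquad\partial_tH_\lambda\asymp q^{-2},$$
$$\|\partial_{xx}H_\lambda\|\lesssim q^{-2},\qquad\|\partial_{xt}H_\lambda\|\lesssim q^{-4},\qquad|\partial_{tt}H_\lambda|\lesssim q^{-6}.$$

By (15), $\partial_tH_\lambda\gtrsim(T+|t|)^{-1/2}$. So the equation $H_\lambda(x,t)=w$ defines a function $t=\tau_\lambda(x,w)$ on all of $\mathbb R^{n+1}$. It satisfies $\|\nabla\tau_\lambda\|\lesssim q^2$ and

$$\|\partial_x\tau_\lambda\|\le\partial_w\tau_\lambda,\qquad\partial_w\tau_\lambda\ge c_1, \tag{16}$$

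for an absolute $c_1>0$. Implicit differentiation bounds its Hessian a.e. by a constant times
$$\frac{\|\partial_{xx}H_\lambda\|}{\partial_tH_\lambda}+\frac{\|\partial_{xt}H_\lambda\|}{(\partial_tH_\lambda)^2}+\frac{|\partial_{tt}H_\lambda|}{(\partial_tH_\lambda)^3}\lesssim1 .$$
Hence $\nabla\tau_\lambda$ is $M$-Lipschitz for an absolute constant $M$, which we are free to enlarge.

**Step 2: definition of $H$.** Let $\tau^*=\max_\lambda\tau_\lambda$. The maximum is attained, by weak compactness and semicontinuity. The sets
$$\{\tau^*\ge t\}=\{(x,w):H_\lambda(x,t)\le w\text{ for some }\lambda\}$$
are convex, and so is the function $\tau^*+\frac M2\|\cdot\|^2$. Following Lasry and Lions [10], we regularize:
$$\tau(p)=\min_{u\in\mathbb R^{n+1}}\{\tau^*(p+u)+M\|u\|^2\}.$$
By the standard properties of the Moreau envelope of a weakly convex function, the minimizer $u$ is unique, $\nabla\tau(p)=-2Mu$, and $\nabla\tau$ is $2M$-Lipschitz. Clearly $\tau\le\tau^*$. As an infimum of quasi-concave functions, $\tau$ is quasi-concave. The inequalities (16) express monotonicity along fixed directions, so they pass through the maximum and the minimum and hold for $\tau$.

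Define $H$ by $\tau(x,H(x,t))=t$. The epigraph of $H(\cdot,t)$ is the convex set $\{\tau\ge t\}$. Also $H_t=1/\tau_w$ and $H_x=-\tau_x/\tau_w$, so (16) gives (i).

Since $\tau\le\tau^*$, for each $(x,t)$ there is $\lambda$ with

$$H_\lambda(x,t)\le H(x,t). \tag{17}$$

By (14), this implies $H(x,t)>0$ for $t>T+1$. The zero of $H(x,\cdot)$ is $\tau(x,0)$, which proves (ii).

For (iii), let $\lambda$ be the unit mass at $t$, and let $x=\gamma(t)$. Then $G=q^2(1-W(0)-B)$, so $q=\sqrt r$ and $w:=H_\lambda(x,t)\le-r$. Moreover,
$$\tau(x,w)\ge t-\frac{\|\nabla\tau_\lambda(x,w)\|^2}{2M}\ge t-\frac{c_1r}2,$$
provided $M$ was chosen large enough. By (16), $\tau(x,-r/2)\ge t$, which is (iii).

**Step 3: proof of (iv).** Take $\lambda$ as in (17). By (14) and the hypotheses,
$$\langle e(t),\gamma_\lambda-\gamma(t)\rangle\le\|x-\gamma_\lambda\|+r\le\mathbb E\psi(s-t)+2\sigma .$$
On the other hand, Lemma 6(i) and $\sqrt{|A|}\le1+\mu(A)$ give
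$$\langle e(t),\gamma(s)-\gamma(t)\rangle-\psi(s-t)\ge\tfrac\kappa2\mu(s-t)-\sigma .$$
It follows that $\mathbb E\mu(s-t)\le6\sigma/\kappa\le1$, and so $\mathbb E\psi(s-t)\le2\sigma$. By (14),
$$\|x-\gamma_\lambda\|\le3\sigma,\qquad-3\sigma\le H_\lambda(x,t)\le H(x,t)\le0.$$
Lemma 6(ii) now gives $|\langle e^{(i)}(t),\gamma(t)-x\rangle|\le9K\sigma/\kappa<\frac14$ for $i=1,2$. The claims about $\ell$ follow from
$$\ell_t=a+\langle e',\gamma-x\rangle,\qquad\ell_{tt}=a'+\langle e'',\gamma-x\rangle.$$

By (15), $q\le1$. So $\|\nabla\tau_\lambda\|\lesssim1$ at $(x,H_\lambda(x,t))$, and hence also at the nearby point $p=(x,H(x,t))$. Since $\tau_\lambda(p)\ge t=\tau(p)$, the minimizer $u$ at $p$ satisfies
$$t\ge\tau_\lambda(p+u)+M\|u\|^2\ge t-\|\nabla\tau_\lambda(p)\|\,\|u\|+\tfrac M2\|u\|^2 .$$
Thus $\|\nabla\tau(p)\|=2M\|u\|\le4\|\nabla\tau_\lambda(p)\|\lesssim1$, and $H_t\gtrsim1$. □

Let $\varphi$ be the function with $\varphi=0$ on $(-\infty,0]$ and $\varphi'(s)=\min\{s,1\}$ for $s\ge0$.

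**Lemma 8.** *There is a function $t:\mathbb R^n\to(-\infty,T+1]$, with $O(1)$-Lipschitz gradient, such that:*

*i) $f(x)=\varphi(T-t(x))$ is pseudo-convex and satisfies (L) with an absolute constant $L_0$;*

*ii) $t(\gamma(s))=s$ for $s\in[0,T]$;*

*iii) with $\zeta(x)=x-\gamma(t(x))$, on the set $U=\{x:0\le t(x)\le T,\ \|\zeta(x)\|\le r/4\}$ we have*
$$\langle\zeta,e\rangle=0,\qquad\nabla t=\frac{e}{a-\langle e',\zeta\rangle},\qquad\tfrac14\le a-\langle e',\zeta\rangle\le2,$$
*where $a,e,e'$ are evaluated at $t(x)$.*

*Proof.* Fix a smooth convex $\phi$ with $\phi(s)=\max\{s,0\}$ for $|s|\ge r/8$. For $t<T+2$, put $J=H+\phi(\ell-H)$. This expression is convex and nondecreasing in $(H,\ell)$, so $J$ is convex in $x$. Also,
$$\max\{H,\ell\}\le J\le\max\{H,\ell\}+r/8.$$

Consider a zero of $J$. If $\ell<H-r/8$ there, then $J=H$ nearby, and Lemma 7(ii) describes the zero set. Otherwise $H\le0$ and $\ell\ge-r/4$. In that case Lemma 7(i) and (iv) show that $J_t\gtrsim1$, and that $\nabla J$ is bounded and Lipschitz nearby, with absolute constants. In both cases $J_t>0$.

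Furthermore, $J>0$ for $t>T+1$, and $J\to-\infty$ as $t\to-\infty$. So $J(x,\cdot)$ has exactly one zero $t(x)$, and it is negative to the left of it. By the two cases above and the implicit function theorem, $\nabla t$ is locally Lipschitz with an absolute constant $L_1$. Hence it is globally $L_1$-Lipschitz.

(i) Since $t\le T+1$, we have $\|\nabla t\|^2\le2L_1(T+1-t)$. Thus $\nabla t$ is bounded where $T-1\le t\le T$, and (L) follows. If $f(z)<f(x)$, then $t(x)<\min\{T,t(z)\}$. Hence $J(z,t(x))<0=J(x,t(x))$, and convexity gives $\langle J_x(x,t(x)),z-x\rangle<0$. As $\nabla f(x)$ is a positive multiple of $J_x(x,t(x))$, the function $f$ is pseudo-convex.

(ii) By Lemma 7(iii), $J(\gamma(s),s)=\ell(\gamma(s),s)=0$.

(iii) For $x\in U$ we have $H(x,t(x))\le-r/4$. Then $J=0$ forces $\ell\ge-r/8$, so $J=\ell=0$ at this point and $J=\ell$ nearby. Differentiate $\ell(x,t(x))=0$ and use Lemma 7(iv). □

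We can now show that the bounds of Theorems 1 and 2(i) are attained.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1)$ and $L,\beta>0$ satisfy $L\beta\le\min\{c,1-\delta\}$. Then there exist $n\le1/(L\beta)$, a pseudo-convex $f:\mathbb R^n\to\mathbb R$ that satisfies (L) and has minimizers, and $x^0\notin S^*$, such that Algorithm A with $C=\mathbb R^n$ and $\beta_k\equiv\beta$ gives*
$$\|\bar x-Q(x^0)\|\ge c\,\max\Big\{(L\beta)^{3/4}R,\ \sqrt{\beta\,(f(x^0)-f^*)}\Big\}.$$

*Proof.* Multiplying $f$ and dividing $\beta$ by the same constant, we may assume $L=L_0$. Let $T=\lfloor\varepsilon/\beta\rfloor$. Here $\varepsilon$ is a small absolute constant, and $\beta$ will be small compared with $\varepsilon$. In particular, $n=T+4\le1/(L\beta)$.

Take $f$ from Lemma 8 and $x^0=\gamma(0)=0$. For $0\le s<T$, the vector $-\nabla f(\gamma(s))$ is a positive multiple of $\gamma'(s)$. Hence the orbit of $x^0$ is $\gamma([0,T])$, and $Q(x^0)=\gamma(T)$ by Proposition 2. Moreover,
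$$R\le2\|\gamma(T)\|\lesssim\beta^{-3/4},\qquad f(x^0)-f^*\le T\lesssim\beta^{-1}.$$
It remains to prove that $\|\bar x-\gamma(T)\|$ is bounded below by a positive absolute constant.

As in Section 4, $\alpha_k=1$. Write $t_k=t(x^k)$, and suppose that $0\le t_k<T$ and $\|\zeta(x^k)\|\le r/8$. Then
$$x^{k+1}=x^k+d_ke(t_k),\qquad d_k=\frac{\beta\min\{1,T-t_k\}}{a_k},\qquad a_k=a(t_k)-\langle e'(t_k),\zeta(x^k)\rangle.$$
On the segment $x=x^k+se(t_k)$, $0\le s\le d_k$, we have

$$t(x)=t_k+s/a_k+O(s^2). \tag{18}$$

For small $\beta$, the segment therefore lies in $U$, $t_{k+1}<T$, and $t_{k+1}-t_k\asymp d_k$.

On $U$ the gradient of $\frac12\|\zeta\|^2$ is $\zeta$. Its derivative along the segment is
$$\langle\zeta,e(t_k)\rangle=\langle\zeta,e(t_k)-e(t(x))\rangle=O(s\|\zeta\|).$$
Thus $\|\zeta(x^{k+1})\|\le\|\zeta(x^k)\|+O(\beta)(t_{k+1}-t_k)$. If $\varepsilon$ is small, induction gives, for all $k$,

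$$\|\zeta(x^k)\|=O(\beta T)\le r/8. \tag{19}$$

It also follows that $t_k\uparrow T$.

Finally, let $I(x)=\langle b(t(x)),\zeta(x)\rangle$. On $U$ we have $\langle b',\zeta\rangle=-\theta'\langle e,\zeta\rangle=0$ and $\langle b,\gamma'\rangle=0$. Hence $\nabla I(x)=b(t(x))$. Since
$$\langle b(t),e(t_k)\rangle=-\theta'(t_k)(t-t_k)+O\big((t-t_k)^2\big),$$
integration along the segment and (18) give
$$I(x^{k+1})-I(x^k)=-\tfrac12\theta'(t_k)\,d_k\,(t_{k+1}-t_k)+O(d_k^3).$$

When $t_k\le T-1$, (19) gives $d_k=\beta/a(t_k)+O(\beta^2T)$. The other steps contribute $O(\beta)$ in total. Summing, and comparing the Riemann sum of mesh $O(\beta)$ with its integral, we find
$$I(\bar x)=-\frac\beta2\int_0^T\frac{\theta'}{1+\theta'}+O(\beta^2T^2+\beta)=\frac{\beta T}2\int_0^1\frac{(\theta')^2}{1+\theta'}+O(\beta^2T^2+\beta).$$
The last integral is a positive absolute constant. Fix $\varepsilon$ small enough, and then require $\beta$ to be small enough. Then $I(\bar x)$ exceeds a positive absolute constant. Since $t(\bar x)=T$, we have $\|\bar x-\gamma(T)\|\ge I(\bar x)$, and the proof is complete. □

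By Theorem 2(ii) and (iii), examples attaining the order $3/4$ must be nonconvex for small $L\beta$, and their dimension must tend to infinity as $L\beta\to0$.
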